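# On the Settling Time of Persistently Resetting Learning Integrators: A Squared-Logarithm Law for Dynamic Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persistently resetting learning integrators (PRLIs) of Abdelgalil and Poveda approach a neighborhood of the minimizer of a static, smooth, strongly convex cost globally and exponentially fast. For dynamic plants their guarantee is semi-global. We determine how much of the static guarantee can be recovered for exponentially input-to-state stable plants whose output satisfies a quadratic growth bound. Let $\varepsilon\le1$ be the time constant of the plant in reset periods, $\kappa>1$ the condition number of the cost, $A$ a bound on the dither amplitude, $R$ a bound on the initial error, and $\ell=\ln(R/A)$. For large $\ell$, every deterministic update rule needs, in the worst case, order $\ell+\varepsilon\ell^2$ periods to come within $A$ of the minimizer. The rule may have unlimited memory and may redesign its dither at every reset. Hence no time-scale separation restores an exponential estimate that is uniform over these plants. For a fixed smooth periodic dither, the bound holds even if everything except the cost is known. Conversely, for small $\varepsilon$, one rule with a fixed dither attains this order from all initial conditions. In the limit of fast plants and high dimension, the coefficients of $\varepsilon\ell^2$ in the two bounds coincide and are about $\sqrt\kappa/2$.

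**Key words:** Extremum seeking, Hybrid systems, Fundamental limitations, Oracle complexity.

## 1 Introduction

A model-free optimizer learns about a plant by moving its input and watching its output. Every move also starts a transient, which corrupts the next measurements. Far from the optimum the two effects are badly matched: the steps must be long, while the dither that reveals the gradient stays small.

Extremum seeking usually resolves this conflict by time-scale separation. The resulting guarantees are local [2] or semi-global, and in the classical schemes a larger domain of attraction is paid for with slower convergence [3]. Sampled-data schemes let the plant settle after each step, for a fixed time [4,5] or until an event is triggered [6]. For static costs, global guarantees are available [1,7].

The PRLI framework of Abdelgalil and Poveda [1] is our starting point. It holds a set point for one period, integrates the output against the dither, passes the result to a discrete-time optimizer, and resets the integrator. For a static, smooth, strongly convex cost, gradient descent then gives
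$$\|u_j-u^\star\|\le \varrho^{\,j}\|u_0-u^\star\|+O(a),\qquad \varrho<1,\tag{1}$$
uniformly over costs with given curvature bounds, where $a$ scales the dither [1, Proposition 3.1 and Section 4.3]. With a dynamic plant, [1, Section 5] obtains semi-global practical stability. Since the framework accepts any optimizer, one may hope that a better one recovers (1) for fast plants.

We show that none does. For the plants of Assumption 1 below, small $\varepsilon$ and large $R/A$, the optimal worst-case settling time of deterministic rules with dither amplitude at most $A$ is
$$\Theta\big(\ln(R/A)+\varepsilon\ln^2(R/A)\big).$$
We also find the exact coefficient of the second term in the limit of fast plants and high dimension. Only the ratio $R/A$ appears, so the law governs both distant initial conditions and high accuracy. The lower bounds of optimization theory [8,9,11] count evaluations of a static function and do not see the second term. We are not aware of an earlier bound that rules out (1) for all update rules.

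The proof uses the resisting-oracle idea of Nemirovski and Yudin [8] and a classical logarithmic cutoff. The sharp static rates are those of Drori and Taylor [9,10]. Adapting the waiting time to the transient appears in [6]. The new steps are to force long moves at every scale against a method that sees entire balls, and to construct stable plants that hide the gradient exactly after each long move.

Section 2 defines the plants and the rules. Section 3 proves the statement about long moves, and Section 4 converts it into lower bounds for dynamic plants. Section 5 gives the matching rule, and Section 6 concludes.

## 2 Notation, Definitions, and Preliminaries

### 2.1 Notation

Norms are Euclidean and $B(w,r)$ is a closed ball. A function *has curvature in* $[h_1,h_2]$ on a set if its gradient is locally Lipschitz and its Hessian lies between $h_1I$ and $h_2I$ almost everywhere on that set. The class $\mathcal F_{\mu,L}$ consists of the functions with curvature in $[\mu,L]$ on $\mathbb R^n$. These are the $\mu$-strongly convex functions with $L$-Lipschitz gradient.

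Throughout, $n\ge1$, $0<\mu<L$, $K\ge7$ and $b>0$ are fixed, and
$$\kappa=L/\mu,\qquad q=1-\kappa^{-1/2},\qquad c_\star=\frac1{2\ln(1/q)}\in\Big[\frac{\sqrt\kappa-1}{2},\frac{\sqrt\kappa}2\Big].$$
We also fix a smooth function $\omega$ with $\omega=0$ on $(-\infty,1/8]$, $\omega=1$ on $[1,\infty)$, and $0\le\omega'\le2$.

### 2.2 Plants

As in [1], a plant has the form
$$\varepsilon\dot\theta=f(\theta,u),\qquad y=\psi(\theta,u),$$
with $u\in\mathbb R^n$, $y\in\mathbb R$, $f$ Lipschitz and $\psi$ of class $\mathcal C^1$.

**Assumption 1.** There is a $K$-Lipschitz $\mathcal C^1$ map $\chi$ with $f(\chi(u),u)=0$ such that:

* **(A1)** The cost $\phi(u)=\psi(\chi(u),u)$ belongs to $\mathcal F_{\mu,L}$. Its minimizer is denoted by $u^\star$.
* **(A2)** For all $w\in\mathbb R^n$, all piecewise continuous inputs and all $t>t_0$,
$$\|\theta(t)-\chi(w)\|\le Ke^{-(t-t_0)/\varepsilon}\|\theta(t_0)-\chi(w)\|+K\sup_{[t_0,t)}\|u-w\|.$$
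* **(A3)** With $z=\theta-\chi(u)$, we have $|\psi(\theta,u)-\phi(u)|\le b\|z\|\,(\|u-u^\star\|+\|z\|)$.

Let $\mathcal P(R)$ be the set of such plants, each with an initial state, for which $\|u^\star\|\le R$ and $\|\theta(0)-\chi(0)\|\le R$. The plant of [1, Example 3] satisfies Assumption 1 with $b=L$.

We use two elementary facts. First, Assumption 1 is invariant under the scaling $(\theta,u,y)\mapsto(\theta/a,u/a,y/a^2)$. Second, (A1) and (A3) hold whenever $\phi\in\mathcal F_{\mu,L}$ and
$$y=\phi(u+H),\qquad \|H\|\le\beta\|z\|,\qquad \beta\le\min\{1,b/L\},\tag{2}$$
because $|\phi(u+H)-\phi(u)|\le L\|u-u^\star\|\|H\|+L\|H\|^2/2$.

### 2.3 Resetting Rules

Following [1], a continuous $v:[0,1]\to\mathbb R^n$ is *unbiased persistently exciting* (UPE) if $\int_0^1v=0$ and $\int_0^1vv^\top=I$. Put $M_v=\max\|v\|$. During period $j$, which is the interval $[j,j+1)$, a PRLI applies the input $u_j+av(\tau)$ and computes
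$$p_j=\int_0^1y(j+\tau)\,v(\tau)\,d\tau.$$
The optimizer chooses $u_{j+1}$ from $p_0,\dots,p_j$. Our lower bound covers a larger family.

**Definition 1.** A *resetting rule of amplitude $A$* applies $u(j+\tau)=u_j+d_j(\tau)$ for $\tau\in[0,1)$. The set point $u_j$ and the continuous dither $d_j:[0,1]\to B(0,A)$ are arbitrary deterministic functions of the earlier *records*
$$Y_i(\tau)=y(i+\tau)-y(i),\qquad \tau\in[0,1),\quad i<j.$$
Here $y(i)$ is the output just after the $i$th reset.

Since $v$ has zero mean, $p_i=\int_0^1Y_iv$. Every algorithm of [1], started with its integrator and timer at zero, is therefore a resetting rule of amplitude $aM_v$. Schemes that compare output levels across resets, such as those of [4,5], are not covered.

### 2.4 Two Results on First-Order Methods

**Theorem 2.1** (Drori and Taylor [9, Corollary 3]). *Let $n\ge2k+1$. Consider a deterministic method that evaluates a function and its gradient at $k$ points and then outputs a point. The supremum of the distance from the output to the minimizer, over all functions in $\mathcal F_{\mu,L}$ with minimizer in $B(w,r)$, is at least $\kappa^{-1/4}q^kr$.*

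This is stated in [9] for $n=2k+1$. Larger $n$ follows by adding a fixed quadratic in the extra coordinates.

**Theorem 2.2** (Taylor and Drori [10, Theorem 3]). *For each $m\ge1$ there are scalars $h_{ik}$, depending only on $(m,\mu,L)$, such that for all $\phi\in\mathcal F_{\mu,L}$ the points*
$$w_i=w_0-\sum_{k<i}h_{ik}\nabla\phi(w_k),\qquad i=1,\dots,m,\tag{3}$$
*satisfy $\|w_m-u^\star\|\le\sqrt\kappa\,q^m\|w_0-u^\star\|$.*

## 3 Forcing Long Moves: Static Maps

### 3.1 Local Searches: The Main Idea

The plants of Section 4 heat up when the input moves, and reveal nothing new until they have cooled. After a move of length $r$, cooling takes about $\varepsilon\ln(r/A)$ periods. If the cost forces moves of lengths $R,qR,q^2R,\dots$, the delays add up to $c_\star\varepsilon\ln^2(R/A)$. Short moves are cheap, however, so we must let the method learn the gradient on a whole ball whenever the plant is cold.

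**Definition 2.** A *local search* with parameters $(N,\rho,\varepsilon)$ assigns to each $\phi\in\mathcal F_{\mu,L}$ a *run*: a sequence $u_0,\dots,u_{N-1}$ in which some indices are marked *cold*. At a cold index $i$, the ball $B(u_i,\rho)$ is said to be *observed*. We require:

* **(S1)** If $\nabla\tilde\phi=\nabla\phi$ on all balls observed before index $j$ in the run of $\phi$, then the runs of $\phi$ and $\tilde\phi$ have the same points and marks through index $j$.
* **(S2)** If $i<j$ are cold, then $\|u_j-u_i\|\le\rho\,e^{(j-i)/\varepsilon}$.

**Proposition 3.1.** *There are constants $c_n\in(0,c_\star]$, depending only on $n$ and $\kappa$, with $c_n\to c_\star$ as $n\to\infty$, for which the following holds. For each $c\in(0,c_n)$ there is $\lambda_0$ such that, if*
$$\varepsilon\le1,\qquad \lambda:=\ln(R/\rho)\ge\lambda_0,\qquad N-1\le c\max\{\lambda,\varepsilon\lambda^2\},$$
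*then every local search with parameters $(N,\rho,\varepsilon)$ admits a cost $\phi\in\mathcal F_{\mu,L}$ with $\|u^\star\|\le R$ and $\|u_j-u^\star\|>\rho$ for all $j<N$.*

### 3.2 Two Lemmas

**Lemma 3.2** (Gluing). *For each $\sigma>0$ there is $\Lambda=\Lambda(\sigma)\ge e$, depending only on $\sigma/L$, with the following property. Let $\phi$ and $\varphi$ have curvature in $[h_1,h_2]\subset[0,L]$ on $B(w,\Lambda r)$, with $\varphi(w)=\phi(w)$ and $\|\nabla\varphi(w)-\nabla\phi(w)\|\le Lr$. Define*
$$\zeta(u)=1-\omega\Big(\frac{\ln(\|u-w\|/r)}{\ln\Lambda}\Big).$$
*Then $(1-\zeta)\phi+\zeta\varphi$ has curvature in $[h_1-\sigma,h_2+\sigma]$ on $B(w,\Lambda r)$.*

We call $\zeta$ the *cutoff at $w$ with radii $r$ and $\Lambda r$*. It equals one on the smaller ball and zero outside the larger one.

**Proof.** Let $D=\varphi-\phi$ and $t=\|u-w\|\in[r,\Lambda r]$. Since $\nabla D$ is $L$-Lipschitz on the ball, $\|\nabla D\|\le2Lt$ and $|D|\le2Lt^2$. For an absolute constant $C$, we have $\|\nabla\zeta\|\le C/(t\ln\Lambda)$ and $\|\nabla^2\zeta\|\le C/(t^2\ln\Lambda)$. Almost everywhere, the Hessian of the glued function is
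$$(1-\zeta)\nabla^2\phi+\zeta\nabla^2\varphi+\nabla\zeta\nabla D^\top+\nabla D\nabla\zeta^\top+D\nabla^2\zeta .$$
The last three terms have total norm at most $6CL/\ln\Lambda$, which is at most $\sigma$ for large $\Lambda$. ∎

**Lemma 3.3.** *Let $0<\mu'<L'$ and $\kappa'=L'/\mu'$, and suppose that $m=1$ or $n\ge2m+3$. Put*
$$\gamma=\tfrac13(1-1/\kappa')\ \text{ if } m=1,\qquad \gamma=\tfrac12(\kappa')^{-5/4}\big(1-(\kappa')^{-1/2}\big)^{m+1}\ \text{ if } m>1.$$
*Consider a deterministic method that evaluates a function and its gradient at $w$ and then at adaptively chosen points $x_1,\dots,x_m$. For every $r>0$, some $\varphi\in\mathcal F_{\mu',L'}$ has its minimizer $w'$ in $B(w,r)$ and satisfies $\|x_i-w'\|>\gamma r$ for all $i$.*

**Proof.** Let $m=1$. The two functions $\frac h2\|u-w\|^2-\mu'r\langle e_1,u-w\rangle$, with $h\in\{\mu',L'\}$, have the same data at $w$ and hence the same $x_1$. Their minimizers are $3\gamma r$ apart, so one of them works.

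Let $m>1$, and let the method output the point $x_k$ with the smallest gradient norm. Then
$$L'\|x_i-w'\|\ge\|\nabla\varphi(x_k)\|\ge\mu'\|x_k-w'\|\quad\text{for all } i.$$
Apply Theorem 2.1 to $\mathcal F_{\mu',L'}$ with $m+1$ evaluations. ∎

### 3.3 Proof of Proposition 3.1

Fix $\mu<\mu'<L'<L$, and let $m$ and $\gamma$ be as in Lemma 3.3. Put
$$\sigma=\tfrac12\min\{\mu'-\mu,\,L-L'\},\qquad \Lambda_0=\Lambda(\sigma),\qquad \Lambda_1=\Lambda(\sigma/m),$$
$$\vartheta=\frac{\gamma}{8\Lambda_0},\qquad \nu=\frac{\vartheta}{4\Lambda_0(\Lambda_1+2)^m}.$$

A *position of radius $r$* is a pair $(\phi,j)$, where $\phi\in\mathcal F_{\mu,L}$ has minimizer $w$, such that:

* $j$ is a cold index in the run of $\phi$, or $j=N$;
* $B(w,r)$ lies in $B(0,R)$ and misses every ball observed before index $j$;
* $\phi$ has curvature in $[\mu',L']$ on $B(w,r)$.

*Claim.* If $(\phi,j_1)$ is a position of radius $r$, with $j_1<N$ and $\nu r\ge\rho$, then there is a position $(\phi',j')$ of radius $\vartheta r$ with
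$$j'=N\qquad\text{or}\qquad j'\ge j_1+m\max\{1,\varepsilon\ln(\nu r/\rho)\}.$$

Steps 1–3 prove the Claim, and Step 4 iterates it.

*Step 1: Inserting a new cost and concealing it.* Take any $\varphi\in\mathcal F_{\mu',L'}$ with minimizer in $B(w,r/(4\Lambda_0))$. Let $\alpha_0$ be the cutoff at $w$ with radii $r/(2\Lambda_0)$ and $r/2$, and set
$$\phi_0=(1-\alpha_0)\phi+\alpha_0\big(\varphi-\varphi(w)+\phi(w)\big).\tag{4}$$
By Lemma 3.2, $\phi_0$ has curvature in $[\mu'-\sigma,L'+\sigma]$ on $B(w,r)$. It equals $\phi$ elsewhere, so the two runs agree through index $j_1$.

Let $\delta_i=\vartheta r(\Lambda_1+2)^{-i}$, so that $2\nu r\le\delta_m$. For $i=1,\dots,m$, and as long as $j_i<N$, do the following.

1. Let $x_i$ be the point of index $j_i$ in the run of $\phi_{i-1}$.
2. If $\alpha_{i-1}$ vanishes on $B(x_i,\delta_i)$, let $\zeta_i\equiv0$. Otherwise let $\zeta_i$ be the cutoff at $x_i$ with radii $\delta_i$ and $\Lambda_1\delta_i$.
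3. Let $T_i$ be the quadratic with Hessian $\mu'I$ that has the value and gradient of $\phi_{i-1}$ at $x_i$. Put
$$\phi_i=(1-\zeta_i)\phi_{i-1}+\zeta_iT_i,\qquad \alpha_i=(1-\zeta_i)\alpha_{i-1}.$$
4. Let $j_{i+1}$ be the first cold index after $j_i$, in the run of $\phi_i$, whose point lies outside $B(x_i,\nu r)$. If there is none, let $j_{i+1}=N$.

By construction,
$$\alpha_i=0\ \text{ outside } B(w,r/2)\ \text{ and on } B(x_k,\delta_k),\quad 1\le k\le i.\tag{5}$$
Suppose $\zeta_i\not\equiv0$. Then $\alpha_{i-1}(x)\ne0$ for some $x\in B(x_i,\delta_i)$. By (5), $x\in B(w,r/2)$ and $\|x-x_k\|>\delta_{i-1}$ for $k<i$. Moreover,
$$B(x_i,\Lambda_1\delta_i)\subset B(x,\delta_{i-1}-\delta_i).$$
So the modified region lies in $B(w,r)$ and misses $B(x_k,\delta_m)$ for all $k<i$.

Two consequences follow by induction on $i$. First, by Lemma 3.2, each modification widens the curvature interval on $B(w,r)$ by at most $\sigma/m$ at each end. Hence $\phi_i\in\mathcal F_{\mu,L}$, and its run is defined. Second, the balls observed at indices in $[j_k,j_{k+1})$ lie in $B(x_k,\nu r+\rho)\subset B(x_k,\delta_m)$. No previously observed ball is therefore modified, and the runs of $\phi_{i-1}$ and $\phi_i$ agree through index $j_i$.

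*Step 2: The points $x_i$ form a first-order method for $\varphi$.* The point $x_1$ does not depend on $\varphi$. Suppose that $\tilde\varphi$ has the same values and gradients as $\varphi$ at $w,x_1,\dots,x_i$, and mark the objects built from it with a tilde. We show by induction on $k\le i$ that $\tilde\alpha_k=\alpha_k$ and
$$\phi_k-\tilde\phi_k=\alpha_k(\varphi-\tilde\varphi).\tag{6}$$

For $k=0$ this follows from (4). If (6) holds for $k$, then by (5) its right side vanishes on every ball observed before index $j_{k+1}$. By (S1), the two constructions produce the same $j_{k+1}$. If they continue, they produce the same $x_{k+1}$ and $\zeta_{k+1}$. For $k<i$, the right side of (6) vanishes to first order at $x_{k+1}$, so $\tilde T_{k+1}=T_{k+1}$. This gives (6) for $k+1$.

Thus $x_{i+1}$, or the decision to stop, is determined by the data of $\varphi$ at $w,x_1,\dots,x_i$. If the construction stops early, we let the method repeat its last point.

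*Step 3: Choosing $\varphi$.* Apply Lemma 3.3 with radius $r/(4\Lambda_0)$. It gives $\varphi$ whose minimizer $w'$ satisfies $\|w'-x_i\|>2\vartheta r$ for all $i$. Let $\phi'=\phi_i$ be the last cost constructed from this $\varphi$, and let $j'=j_{i+1}$.

The ball $B(w',\vartheta r)$ lies in $B(w,r/(2\Lambda_0))$ and misses every $B(x_k,\delta_0)$. It therefore misses all balls observed before index $j'$, and on it $\phi'$ equals $\varphi$ up to a constant. So $(\phi',j')$ is a position of radius $\vartheta r$.

If $j'<N$, all $m$ rounds were completed. Each has $j_{k+1}-j_k\ge\max\{1,\varepsilon\ln(\nu r/\rho)\}$ by (S2). This proves the Claim.

*Step 4: Summing over scales.* Let $\bar c=m/(2\ln(1/\vartheta))$ and suppose $c<\bar c$. Let $k_*$ be the largest integer with $\nu R\vartheta^{k_*}>N\rho$. Since $N=O(\lambda^2)$,
$$k_*=\lambda/\ln(1/\vartheta)-O(\ln\lambda).$$

The cost $\frac{\mu'}2\|u\|^2$, with its first cold index (or $N$ if there is none), is a position of radius $R$. Apply the Claim at the radii $R\vartheta^k$, $k=0,\dots,k_*$, stopping if the index reaches $N$. Note that $\ln(\nu R\vartheta^k/\rho)\ge(k_*-k)\ln(1/\vartheta)$. If the index never reaches $N$, then
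$$N-1\ge m\max\big\{k_*,\ \tfrac12\varepsilon k_*^2\ln(1/\vartheta)\big\}\ge(\bar c-o(1))\max\{\lambda,\varepsilon\lambda^2\},$$
uniformly in $\varepsilon\le1$. For large $\lambda$ this contradicts the hypothesis on $N$.

We therefore reach a position $(\phi,N)$ of radius $r\ge R\vartheta^{k_*+1}$, so $r/(4\Lambda_0)>N\rho$. The $N$ balls $B(u_j,\rho)$ cannot cover a diameter of $B(w,r/(4\Lambda_0))$. Choose an uncovered point $u^\star$ and insert $\varphi=\frac{\mu'}2\|u-u^\star\|^2$ by (4). The run does not change, and the new cost has minimizer $u^\star$, as required.

Finally, let $c_n$ be the smaller of $c_\star$ and the supremum of $\bar c$ over all admissible $(\mu',L',m)$. The choice $m=1$ shows that $c_n>0$. As $n\to\infty$ we may let $m\to\infty$. Since $\Lambda_0$ does not depend on $m$,
$$\bar c\to-\frac1{2\ln\big(1-(\kappa')^{-1/2}\big)}.$$
Letting $\kappa'\uparrow\kappa$ gives $c_n\to c_\star$. ∎

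## 4 Lower Bounds for Interconnections with Dynamic Plants

### 4.1 Arbitrary Resetting Rules

**Theorem 4.1.** *Let $c_n$ be as in Proposition 3.1. For each $c\in(0,c_n)$ there is $\ell_0$, depending only on $(c,n,\mu,L,b)$, with the following property. Let $\varepsilon\in(0,1]$ and $\ell=\ln(R/A)\ge\ell_0$. For every resetting rule of amplitude $A$, some plant in $\mathcal P(R)$ yields*
$$\|u_j-u^\star\|>A\qquad\text{for all } j\le c\max\{\ell,\varepsilon\ell^2\}.$$

The rule may know $R$ and $\varepsilon$. Since $\ell_0$ does not depend on $\varepsilon$, lengthening the reset period does not help: at least $c\,\ell^2$ time constants of the plant must elapse in any case.

**Proof.** Put
$$N=\lfloor c\max\{\ell,\varepsilon\ell^2\}\rfloor+1,\qquad \beta=\min\{1,b/L\},\qquad W=6AN/\beta,\qquad \rho=6NW.$$
For each $\phi\in\mathcal F_{\mu,L}$ we construct a plant with cost $\phi$, in such a way that the closed loops form a local search.

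*Step 1: The dynamics.* Let $\theta=(x,s)\in\mathbb R^n\times\mathbb R$, with $\theta(0)=0$ and
$$\varepsilon\dot x=2(u-x),\qquad \varepsilon\dot s=-s+\|x-u\|.$$
This is a first-order actuator that heats up when it moves. Here $\chi(u)=(u,0)$ and $z=(x-u,s)$. For any initial state, and with $U=\sup\|u-w\|$, variation of constants gives
$$\|x(t)-w\|\le e^{-2t/\varepsilon}\|x(0)-w\|+U,\qquad |s(t)|\le e^{-t/\varepsilon}\big(|s(0)|+\|x(0)-w\|\big)+2U.\tag{7}$$
Hence (A2) holds.

Call a period *cold* if $\|z\|<W$ at some time in it, and *hot* otherwise. Let $i<j$ be cold. At some time in period $i$, the state $x$ lies in $B(u_i,W+A)$. It stays there until time $i+1$, because this convex set contains the input. At some time $t$ in period $j$, we have $x(t)\in B(u_j,W+A)$ and $s(t)<W$. Since $s\ge0$ and $\|x-u\|=\varepsilon\|\dot x\|/2$,
$$W>s(t)\ge\frac12\int_{i+1}^te^{-(t-t')/\varepsilon}\|\dot x(t')\|\,dt'\ge\frac12e^{-(j-i)/\varepsilon}\|x(t)-x(i+1)\|.$$
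As $A\le W$, we obtain
$$\|u_j-u_i\|\le6We^{(j-i)/\varepsilon},\tag{8}$$
which implies (S2). In particular, no shaping of the input can cancel the transient.

*Step 2: The output.* We use
$$y=\phi(u+H),\qquad H=\omega(\|z\|/W)\,\big(Q(u)-u\big),\tag{9}$$
where $Q$ is a smooth map with $\|Q(u)-u\|\le3AN$. Then $\|H\|\le\beta\|z\|$, so Assumption 1 holds by (2). In a hot period, $y=\phi(Q(u))$.

The map $Q$ will be a composition of maps that each collapse one small ball. Consider
$$t\mapsto\min\Big\{t,\ \big(1+\tfrac1{2N}\big)\max\{t-\tfrac52A,0\}\Big\},\qquad t\ge0,$$
extended by zero to $t<0$. Let $\varpi$ be its convolution with an even smooth probability density supported in $[-A/2,A/2]$. Then:

* $\varpi=0$ on $[0,2A]$, and $\varpi(t)=t$ for $t\ge8AN$;
* $0\le\varpi'\le1+\frac1{2N}$, and $0\le t-\varpi(t)\le3A$ for $t\ge0$.

For $o\in\mathbb R^n$, define
$$P_o(u)=o+\varpi(\|u-o\|)\frac{u-o}{\|u-o\|},\qquad P_o(o)=o.$$
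This map is smooth and $(1+\frac1{2N})$-Lipschitz. It is constant on $B(o,2A)$, fixes every point at distance at least $8AN$ from $o$, and moves no point by more than $3A$. A composition of at most $N$ such maps is $2$-Lipschitz and moves no point by more than $3AN$.

*Step 3: Choosing $Q$.* Start with $Q_{-1}=\mathrm{id}$ and simulate the rule for $j=0,\dots,N-1$. The earlier records determine $u_j$ and $d_j$. They therefore determine whether period $j$ is hot, since the dynamics involve neither $\phi$ nor $Q$.

Call $j$ *masked* if it is hot and $\|u_j-u_i\|>15AN$ for every unmasked $i<j$. If $j$ is masked, set $Q_j=P_o\circ Q_{j-1}$ with $o=Q_{j-1}(u_j)$. Otherwise set $Q_j=Q_{j-1}$. Give the rule the record produced by (9) with $Q_j$ in place of $Q$.

We check that the single map $Q=Q_{N-1}$ reproduces all these records.

* Let $j$ be masked. Since $Q_{j-1}$ is $2$-Lipschitz, $Q_j$ is constant on $B(u_j,A)$. Every later composition is then constant there too. So the record is zero under both $Q_j$ and $Q$.
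* Let $i$ be unmasked and $u\in B(u_i,A)$. For every masked $j>i$,
$$\|Q_{j-1}(u)-Q_{j-1}(u_j)\|\ge15AN-A-6AN\ge8AN.$$
Thus $Q_j(u)=Q_{j-1}(u)$, and so $Q=Q_i$ on $B(u_i,A)$.

The simulation is therefore the true closed loop of the plant (9).

*Step 4: Locality.* An unmasked period is either cold, or has its set point within $15AN$ of that of an earlier unmasked period. So every unmasked $i$ satisfies $\|u_i-u_k\|\le15AN(N-1)$ for some cold $k\le i$. During period $i$, the point $u+H$ stays within $4AN$ of $u_i$, and hence in $B(u_k,\rho)$. The record consists of differences of values of $\phi$ in this ball, so it is determined by $\nabla\phi$ there. Masked records are zero. Induction over the periods now gives (S1).

We have constructed a local search with $\lambda=\ln(R/\rho)=\ell-O(\ln\ell)$. For large $\ell$, Proposition 3.1 applies with a constant in $(c,c_n)$. Since $\rho>A$, the theorem follows. ∎

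**Corollary 4.2.** *Let $\varepsilon\in(0,1]$. No resetting rule of finite amplitude admits constants $C,r>0$ and $\varrho\in(0,1)$ such that*
$$\|u_j-u^\star\|\le CR\varrho^{\,j}+r$$
*for all $j$, all $R>0$ and all plants in $\mathcal P(R)$.*

**Proof.** Choose $A$ larger than both $r$ and the amplitude. The estimate would give $\|u_j-u^\star\|\le A$ for some $j=O(\ell)$. This contradicts Theorem 4.1 as $R\to\infty$. ∎

### 4.2 A Plant That Is Known in Advance

The output map (9) is tailored to the rule, so one might attribute the bound to model uncertainty. The next result shows otherwise for smooth periodic dithers, including the sinusoidal dither of [1].

**Theorem 4.3.** *Let $v$ be a UPE function that extends to a $1$-periodic $\mathcal C^1$ function. Let $a>0$, $\varepsilon\in(0,1]$ and $0<\beta\le\min\{1,b/L\}$. There are $f$, $\chi$, $\theta(0)$ and a $\beta$-Lipschitz $\mathcal C^1$ map $H$, depending only on $(v,a,\varepsilon,\beta)$, with the following property. For rules that use the dither $av$ in every period, Theorem 4.1 holds with $A=aM_v$, these dynamics, and the output*
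$$y=\phi\big(u+H(\theta-\chi(u))\big).$$
*Only $\phi$ depends on the rule and on $R$. The threshold $\ell_0$ now also depends on $v$ and $\beta$.*

The set point jumps only at resets, so the transient carries the phase of the dither. The plant below reads this phase and subtracts the dither while it is hot.

**Proof.** By scaling, take $a=1$. Implied constants depend only on $v$. Let $\theta=(x,\xi,Z)\in\mathbb R^n\times\mathbb C^n\times\mathbb C$ and $\chi(u)=(u,u,0)$. With $X=x-u$ and $\Xi=\xi-u$, set
$$\varepsilon\dot x=-2X,\qquad \varepsilon\dot\xi=(2\pi\mathrm i\varepsilon-2)\Xi,\qquad \varepsilon\dot Z=(2\pi\mathrm i\varepsilon-1)Z+G(X,\Xi).$$
We will choose $G$ Lipschitz and $\mathcal C^1$, with $|G|\le\|X\|$. Then (7) holds with $Z$ in place of $s$, and
$$\|\xi(t)-w\|\le e^{-2t/\varepsilon}\|\xi(0)-w\|+\sqrt{1+\pi^2}\,U.$$
Adding the three estimates gives (A2), since $K\ge7$.

*Reading the phase.* Start $x$ and $\xi$ on their periodic responses to the input $v$, and take $Z(0)=0$. Then $\|\theta(0)\|=O(1)$, which is at most $R$ for large $\ell$. Let $\eta_1$ and $\eta_2$ be these periodic responses minus $v$. They and their derivatives are $O(1)$. The jumps occur at integer times, where $e^{2\pi\mathrm it}=1$. By linearity, every sequence of set points gives
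$$X=\Delta(t)+\eta_1(t),\qquad \Xi=e^{2\pi\mathrm it}\Delta(t)+\eta_2(t),\qquad \Delta(t)\in\mathbb R^n.\tag{10}$$

Let $g=|X^\top\Xi|/(\|X\|^2+\|\Xi\|^2)$, and consider the region where $\|X\|>W_0$ and $g>1/8$. There $\|\Xi\|\le8\|X\|$. For large $W_0$, the map
$$\tau\mapsto\frac1{2\pi}\arg\big[(X-\eta_1(\tau))^\top(\Xi-\eta_2(\tau))\big]$$
is well defined and has derivative $O(1/\|X\|)$, so it is a contraction of $\mathbb R/\mathbb Z$. Let $\hat\tau(X,\Xi)$ be its fixed point. By the implicit function theorem, $\hat\tau$ is $\mathcal C^1$ with gradient $O(1/\|X\|)$. At points (10) in this region, $\hat\tau=t$ modulo one.

Define
$$\zeta=\omega(\|X\|/W_0-1)\,\omega(8g-1),\qquad G=\zeta\|X\|e^{2\pi\mathrm i\hat\tau},$$
with both set to zero outside the region. Since $\nabla\zeta=O(1/\|X\|)$, the map $G$ has the required properties. For large $W_0$, the points (10) with $\|X\|\ge2W_0$ have $g\ge1/4$, and hence $\zeta=1$. Along every run, therefore, $G=\zeta\|X\|e^{2\pi\mathrm it}$ and $Z=se^{2\pi\mathrm it}$, where
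$$s\ge0,\qquad \varepsilon\dot s=-s+\zeta\|X\|,\qquad \zeta\|X\|\ge\|X\|-2W_0.$$

*Cancelling the dither.* For $r\ge0$ let $h(re^{2\pi\mathrm i\tau})=\omega(r/W)v(\tau)$, and put $H=-h(Z+G)$. This is a $\mathcal C^1$ function of $z=(X,\Xi,Z)$. It vanishes at zero and has Lipschitz constant $O(1/W)$. Choose $W\ge W_0+M_v$ so that this constant is at most $\beta$. Then (2) applies, and in period $j$,
$$y=\phi\Big(u_j+\big[1-\omega\big((s+\zeta\|X\|)/W\big)\big]v(t)\Big).$$

Call a period cold if $s+\zeta\|X\|<W$ at some time in it. A cold record is determined by $\nabla\phi$ on $B(u_j,M_v)$, and every other record is zero. This gives (S1) for any $\rho\ge M_v$.

The function $\tilde s=s+2W_0$ satisfies $\varepsilon\dot{\tilde s}\ge-\tilde s+\|X\|$. At some time in each cold period, both $\tilde s$ and $\|X\|$ are below $3W$. The derivation of (8) thus gives (S2) with $\rho=18W$. Proposition 3.1, with $\lambda=\ell-\ln(18W/M_v)$, completes the proof. ∎

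## 5 A Matching Update Rule

**Theorem 5.1.** *Let $v$ be any UPE function and let $c>c_\star$. There are $C,\varepsilon^*>0$, depending only on $(c,v,\mu,L,K,b)$, with the following property. For all $\varepsilon\in(0,\varepsilon^*]$ and $a>0$, there is a resetting rule that uses the dither $av$, reads only the integrator values $p_j$, and achieves*
$$\|u_j-u^\star\|\le Ca\qquad\text{for all } j\ge c\,\varepsilon\ln^2(R/a)+C\ln(R/a),$$
*for every $R\ge ea$ and every plant in $\mathcal P(R)$.*

Neither the rule nor $\varepsilon^*$ depends on $R$, and $\varepsilon^*$ does not depend on $a$.

**Proof.** By scaling, take $a=1$. Write $M=M_v$ and $\ell=\ln R\ge1$, and assume $\varepsilon\le1/(1+2\ln K)$. The letter $C$ denotes constants independent of $R$, $\varepsilon$ and the plant.

*Step 1: Reading a gradient.* Let $w^-$ be the previous set point, initially $0$. A *visit* to $w$ holds the set point $w$ for
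$$1+\lceil\varepsilon\ln(1+\|w-w^-\|)\rceil$$
periods, and then for one more. The integrator value $p$ of this last period is the *reading*.

If the visit starts at time $t_0$, then (A2) gives, throughout the reading period and at its end,
$$\|\theta(t)-\chi(w)\|\le e^{-(t-t_0)}\|\theta(t_0)-\chi(w^-)\|+1+KM.$$
Induction over the visits yields
$$\|\theta(t)-\chi(w)\|\le Re^{-t}+2+2KM.\tag{11}$$

Call a reading *early* if its period starts before time $\ell$. In any other reading period, (11) gives $\|\theta(t')-\chi(u(t))\|\le E:=3+3KM$ for all times $t,t'$ in the period. Let $\Omega$ be the modulus of continuity of $v$. After the first $\sqrt\varepsilon$ time units of the period, apply (A2) on $[t-\sqrt\varepsilon,t]$ with the reference input $u(t)$. This gives
$$\|z(t)\|\le KEe^{-1/\sqrt\varepsilon}+K\Omega(\sqrt\varepsilon).$$
So the integral of $\|z\|$ over the period tends to zero with $\varepsilon$, uniformly.

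By [1, Proposition 3.1], $\|\int_0^1\phi(w+v)v\,d\tau-\nabla\phi(w)\|\le M^3L$. Together with (A3), this shows that every reading that is not early satisfies
$$\|p-\nabla\phi(w)\|\le M^3L+\delta(\varepsilon)\,(1+\|w-u^\star\|),\tag{12}$$
where $\delta$ depends only on $(v,K,b)$ and $\delta(\varepsilon)\to0$ as $\varepsilon\to0$.

*Step 2: The rule.* Define $\bar q\in(q,1)$ by $c=1/(2\ln(1/\bar q))$, and fix $m$ with $3\sqrt\kappa\,q^m\le\bar q^m$. A *block* executes (3), replacing each gradient by the reading of a visit. The first block starts at $0$, and each later block starts at the previous $w_m$. A reading that ends at time $t$ and has $\|p\|>e^t$ is rejected, and the visit is repeated.

Suppose that $\delta\le1$ and that all readings used in a block satisfy (12). Let $D=\|w_0-u^\star\|$. Compare the block with the exact iteration, by induction over its $m$ steps and using the Lipschitz continuity of $\nabla\phi$. This gives a constant $C_1=C_1(m,\mu,L,M)\ge1$ with
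$$\|w_i-u^\star\|\le C_1(D+1),\qquad \|w_m-u^\star\|\le(\sqrt\kappa\,q^m+C_1\delta)D+C_1.$$
Choose $\varepsilon^*$ so that $3C_1\delta(\varepsilon)\le\bar q^m$ for $\varepsilon\le\varepsilon^*$. Then
$$\|w_m-u^\star\|\le\tfrac23\bar q^mD+C_1\le\max\{\bar q^mD,\,3C_1\}.\tag{13}$$

*Step 3: The initial transient.* Early readings end at distinct integer times below $\ell+1$. The accepted ones therefore have total norm at most $5R$, and all points computed from them are within $CR$ of $u^\star$. By (12), the same holds for the rest of the block in progress. By (13), it holds for all later blocks.

Consequently, every reading that is not early has norm at most $CR$, and no reading is rejected after time $\ell+C$. Each visit lasts at most $C\ell$ periods. So some block starts by time $C\ell$ from which on no reading is early or rejected. Number the blocks $k=0,1,\dots$ from this one.

*Step 4: Counting periods.* Let $k_1=\lceil\ell/(m\ln(1/\bar q))\rceil$. By (13), the set points of block $k$ lie within $C\max\{R\bar q^{mk},1\}$ of $u^\star$. From block $k_1$ on, they lie within $C$ of $u^\star$. The blocks before it last at most
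$$\sum_{k<k_1}m\Big[\varepsilon\big(\ell-mk\ln(1/\bar q)\big)+C\Big]\le\frac{\varepsilon\ell^2}{2\ln(1/\bar q)}+C\ell=c\,\varepsilon\ell^2+C\ell$$
periods. ∎

Let $T(R,A)$ be the least integer $T$ for which some resetting rule of amplitude $A$ achieves $\|u_j-u^\star\|\le A$ for all $j\ge T$ and all plants in $\mathcal P(R)$.

**Corollary 5.2.** *Let $0<c'<c_n$ and $c>c_\star$. There are $C,\varepsilon^*,\ell_0>0$ such that, for $\varepsilon\le\varepsilon^*$ and $\ell=\ln(R/A)\ge\ell_0$,*
$$c'\max\{\ell,\varepsilon\ell^2\}\ \le\ T(R,A)\ \le\ c\,\varepsilon\ell^2+C\ell.$$
*In particular, the upper and lower limits of $T/(\varepsilon\ell^2)$ both equal $c_\star$ when $\ell\to\infty$, then $\varepsilon\to0$, and then $n\to\infty$.*

**Proof.** The lower bound is Theorem 4.1. For the upper bound, apply Theorem 5.1 with any UPE function and $a=A/\max\{C,M_v\}$. The last statement follows from $c_n\to c_\star$. ∎

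**Remark 5.3.** The cap on the amplitude cannot be removed. Suppose that $R$ is known and $\varepsilon\le\varepsilon^*$, and run the rule of Theorem 5.1 with $a$ equal to a small fixed fraction of $R$. By that theorem and (11), within a bounded number of periods some visit ends with $\|w-u^\star\|\le R/2$ and $\|\theta-\chi(w)\|\le R/2$. Move the origin to $w$, halve $R$ and $a$, and repeat. This reaches accuracy $r$ in $O(\ln(R/r))$ periods, using an initial dither comparable to $R$. □

## 6 Conclusion

For PRLIs with bounded dither, the global exponential estimate available for static costs does not extend uniformly to dynamic plants, however fast the plants are and whichever deterministic optimizer is used. Under Assumption 1, for fast plants and large $R/A$, the optimal worst-case settling time has order $\ln(R/A)+\varepsilon\ln^2(R/A)$. In high dimension the optimal coefficient of the second term tends to $c_\star$, and it is attained by an accelerated method that waits after each step.

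These results are asymptotic. We made no attempt to keep $\ell_0$ small, and the quadratic term dominates only when $\ln(R/A)$ is large compared with $1/\varepsilon$. The exact coefficient in a fixed dimension, and the effect of randomized rules, remain open.

## References

[1] M. Abdelgalil, J. I. Poveda, On persistently resetting learning integrators: A framework for model-free feedback optimization, arXiv:2503.10006 (2025).

[2] M. Krstić, H.-H. Wang, Stability of extremum seeking feedback for general nonlinear dynamic systems, Automatica 36 (2000) 595–601.

[3] Y. Tan, D. Nešić, I. Mareels, On non-local stability properties of extremum seeking control, Automatica 42 (2006) 889–903.

[4] A. R. Teel, D. Popović, Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming, in: American Control Conference, 2001.

[5] S. Z. Khong, D. Nešić, Y. Tan, C. Manzie, Unified frameworks for sampled-data extremum seeking control: Global optimisation and multi-unit systems, Automatica 49 (2013) 2720–2733.

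[6] J. I. Poveda, A. R. Teel, A robust event-triggered approach for fast sampled-data extremization and learning, IEEE Transactions on Automatic Control 62 (2017) 4949–4964.

[7] M. Abdelgalil, J. I. Poveda, Initialization-free Lie-bracket extremum seeking, Systems & Control Letters 191 (2024) 105881.

[8] A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[9] Y. Drori, A. Taylor, On the oracle complexity of smooth strongly convex minimization, Journal of Complexity 68 (2022); arXiv:2101.09740.

[10] A. Taylor, Y. Drori, An optimal gradient method for smooth strongly convex minimization, Mathematical Programming 199 (2023); arXiv:2101.09741.

[11] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, A. Gasnikov, Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems, arXiv:2610.00345 (2026).
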